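# How much of a performance funnel can a constant-gain controller use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study funnel controllers for unknown non-linear systems of order $r$ which keep one linear combination $p(\frac{d}{dt})e$ of the tracking error and its derivatives below a prescribed time-varying threshold. The funnel boundary satisfies $-\alpha\le\dot\psi/\psi\le\eta$, and $p$ is any real monic Hurwitz polynomial of degree $r-1$ with $p(0)\le k^{r-1}$, where $k>\alpha$ is fixed. We show that the largest share of the funnel which such a controller can leave to the error is, in the worst case over these funnels, $\exp(-Er+O(\log r))$ with an explicit $E>0$. This exponent is attained by adding one cross term to the usual recursion for the auxiliary errors. It determines the limiting distribution of the zeros of $p$, and it cannot be attained with real zeros. For the usual choice $(\frac{d}{dt}+k)^{r-1}e$ we find the exact share for $r=2,3$ and the exact exponent, which is strictly larger than $E$.

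## 1. Introduction

*Funnel control* goes back to Ilchmann et al. (2002). It keeps the tracking error $e$ of an unknown system below a prescribed bound $\psi(t)$, which may be widened whenever less accuracy is needed. For systems of order $r>1$, the designs of Berger et al. (2018, 2021) and Lanza et al. (2026) rely on a chain of non-linear auxiliary errors. Dennstädt (2025) instead uses the linear recursion $e_{i+1}=\dot e_i+ke_i$ and keeps $e_r$ below a constant. This controller does not relax when the funnel widens. That paper closes with the question of how to regain this ability without giving up the simple structure.

Linear error variables are familiar from sliding mode control, see Slotine and Li (1991). They appear in the funnel designs of Chowdhury and Khalil (2019), Berger and Dennstädt (2024) and Gkesoulis et al. (2026). Closest to our setting is Berger et al. (2023), where constant real gains $k_i$ are combined with a time-varying bound on $e_r$. These works give sufficient conditions for $\|e\|<\psi$. We know of no result on how much of the funnel remains available under the best choice of the bound and of the gains. The obstacle is that a low-pass filter smears out its input, an effect quantified for amplifier cascades by Elmore (1948).

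In this paper, we determine how far the constant-gain approach can be improved. We fix the rates at which the funnel may narrow and widen, and a budget for the gains. We then prove:

- Every linear error variable with constant scalar coefficients loses all but an exponentially small (in $r$) share of some funnel, whatever time-varying threshold is prescribed.
- A three-term recursion attains the best possible exponent. None of its coefficients exceeds the corresponding one in the design of Dennstädt (2025).
- All designs that attain this exponent have the same limiting distribution of zeros.

We also determine the exponent of the usual recursion, and its exact share for $r=2,3$.

*Nomenclature.* $\|\cdot\|$ is the Euclidean norm, and $W^{j,\infty}$ is the space of functions with essentially bounded weak derivatives of order $0,\dots,j$. We put $\chi_r(\zeta):=(\zeta,\dot\zeta,\dots,\zeta^{(r-1)})$. A polynomial is *Hurwitz* if all its zeros have negative real part. Convolution on $\mathbb R$ is denoted by $*$, and kernels given on $\mathbb R_{\ge0}$ are extended by zero.

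## 2. Problem formulation

Let $r\ge2$ and put $n:=r-1$ throughout. We consider systems

$$y^{(r)}(t)=f\big(d(t),\mathbf T(\chi_r(y))(t),u(t)\big),\qquad \chi_r(y)(0)=y^0\in\mathbb R^{rm},\tag{1}$$

from the class $\mathcal N^{m,r}$ of Dennstädt (2025, Defs. 2.1 and 2.2), with initial time $0$. Thus $y(t),u(t)\in\mathbb R^m$, the disturbance $d$ is essentially bounded, and the operator $\mathbf T$ is causal, locally Lipschitz and bounded-input bounded-output (BIBO). The continuous function $f$ has the *high-gain property*: there is $\nu\in(0,1)$ such that, for all non-empty compact sets $K_1,K_2$,

$$\mathfrak h(s):=\min\{\langle v,f(\delta,z,-sv)\rangle\mid \delta\in K_1,\ z\in K_2,\ \nu\le\|v\|\le1\}$$

is unbounded from above on $\mathbb R$. The class contains every chain of integrators $y^{(r)}=u+d$ with bounded $d$.

### 2.1 Control objective

Fix $\alpha>0$ and $\eta\ge0$, and put $\sigma:=\alpha+\eta$. Funnel boundaries are taken from

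$$\mathcal G_{\alpha,\eta}:=\{\psi\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R)\mid \inf\psi>0,\ -\alpha\psi\le\dot\psi\le\eta\psi\ \text{a.e.}\}.$$

Every boundary admitted in Dennstädt (2025) with constants $\alpha,\beta$ belongs to $\mathcal G_{\alpha,\eta}$ for some $\eta$.

For a reference $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$, the error $e=y-y_{\rm ref}$ must satisfy $\|e(t)\|<\psi(t)$ for all $t\ge0$. Subject to this, the controller should tolerate errors that are as large as possible relative to $\psi$. Definition 3.1 makes this precise.

## 3. Controller design

Fix $k>\alpha$. Let $\mathcal P_r(k)$ be the set of real monic Hurwitz polynomials $p$ of degree $n$ with $p(0)\le k^n$. A *threshold* is a function $\theta\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R)$ with $\inf\theta>0$. For $p\in\mathcal P_r(k)$ and a threshold $\theta$, consider

$$\boxed{\ e_r(t)=p(\tfrac{d}{dt})e(t),\qquad u(t)=(N\circ\gamma)\Big(\frac{\|e_r(t)\|^2}{\theta(t)^2}\Big)\frac{e_r(t)}{\theta(t)}\ }\tag{2}$$

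with a continuous surjection $N:\mathbb R_{\ge0}\to\mathbb R$ and a continuous bijection $\gamma:[0,1)\to[1,\infty)$. Up to a scaling of $N$, the controller of Dennstädt (2025) is the case

$$p_\circ(s):=(s+k)^n,\qquad\theta\equiv\beta/\alpha .$$

A *closed-loop error* of $(p,\theta)$ is the tracking error of a maximal Carathéodory solution of (1), (2), for some system in $\mathcal N^{m,r}$, some reference and some initial value with $\|e_r(0)\|<\theta(0)$.

**Definition 3.1.** Given $p$ and $\psi$, a pair $(\theta,e^0)$ is *safe* if the initial error $e^0\in\mathbb R^{rm}$ gives $\|e_r(0)\|<\theta(0)$ and every closed-loop error with $\chi_r(e)(0)=e^0$ satisfies $\|e(t)\|<\psi(t)$ for all $t\ge0$. Let $\mathcal S(p,\psi)$ be the set of all closed-loop errors that belong to safe pairs. The *sustained share* and the *pointwise share* of $p$ are

$$\underline\rho(p):=\inf_{\psi\in\mathcal G_{\alpha,\eta}}\ \sup_{e\in\mathcal S(p,\psi)}\ \inf_{t\ge0}\frac{\|e(t)\|}{\psi(t)},\qquad 
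\overline\rho(p):=\inf_{\psi\in\mathcal G_{\alpha,\eta}}\ \inf_{t\ge0}\ \sup_{e\in\mathcal S(p,\psi)}\frac{\|e(t)\|}{\psi(t)}.$$

Clearly $0\le\underline\rho\le\overline\rho\le1$. We bound $\overline\rho$ from above and $\underline\rho$ from below, which is the stronger statement in each direction.

**Remark 3.1.** The threshold may depend on the whole function $\psi$. Hence $\overline\rho(p)<\rho$ means that, for some funnel and some time $\tau$, every safe design forces $\|e(\tau)\|<\rho\psi(\tau)$ for every system and disturbance. The controller then enforces an accuracy that was not asked for.

We propose the auxiliary errors

$$\boxed{\ e_1=e,\quad e_2=\dot e_1+ke_1,\quad e_{i+1}=\dot e_i+ae_i+k(k-a)e_{i-1}\ }\tag{3}$$

for $i=2,\dots,r-1$, where $a:=\alpha+(k-\alpha)/r$. The choice $a=k$ would return the usual recursion. Define $p_\star$ by $e_r=p_\star(\frac{d}{dt})e$.

We always write $g$ for the impulse response of $1/p$. Our threshold is a scaled and advanced copy of the funnel boundary:

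$$\theta(t)=\frac{\psi(t+T)}{K},\qquad K:=\int_0^\infty|g(s)|\big(\mathrm e^{\eta(T-s)}+\mathrm e^{-\alpha(T-s)}\big)\,ds.\tag{4}$$

For $p=p_\star$ we choose

$$T:=\frac n\sigma\operatorname{arsinh}\frac{\sigma}{2c},\qquad c:=\sqrt{k(k-a)}.\tag{5}$$

**Remark 3.2.** The threshold (4) needs future values of the prescribed function $\psi$, but of no measured signal. Cross terms like the one in (3) are familiar from backstepping, see Krstić et al. (1995). The recursion is of Chebyshev type. Its connection with Bessel functions, used in Section 5.4, is classical for ladder filters, see Carson and Zobel (1923).

## 4. Funnel control – main results

For $X>0$ and $\vartheta\in[0,1]$, let

$$\Delta_\vartheta(X):=\operatorname{arsinh}(\vartheta X)-\vartheta\operatorname{arsinh}X,\qquad \mathcal E(X):=\max_{\vartheta\in[0,1]}\Delta_\vartheta(X).$$

The maximum is positive and is attained in $(0,1)$. Differentiation gives

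$$\mathcal E(X)=\operatorname{arcosh}\frac1x-\sqrt{1-x^2},\qquad\text{where } x=\frac{\operatorname{arsinh}X}{X}.\tag{6}$$

From now on,

$$X:=\frac{\alpha+\eta}{2\sqrt{k(k-\alpha)}},\qquad E:=\mathcal E(X).$$

The first result limits all controllers of the form (2).

**Theorem 4.1.** For $r\ge3$ and every $p\in\mathcal P_r(k)$,

$$\overline\rho(p)\le\frac{24\,k(2\alpha+\eta)}{\alpha\min\{\alpha,k-\alpha\}}\;n\,\mathrm e^{-nE}.$$

The second result shows that (3) attains this limit up to a polynomial factor.

**Theorem 4.2.** There is $C=C(\alpha,\eta,k)>0$ such that the following holds for all $r\ge2$. The polynomial $p_\star$ belongs to $\mathcal P_r(k)$, and none of its coefficients exceeds the corresponding coefficient of $p_\circ$. For $\psi\in\mathcal G_{\alpha,\eta}$, let $\theta$ be given by (4), (5) and apply (2) with $p=p_\star$. Then:

1. For every system in $\mathcal N^{m,r}$, every reference and every initial value with $\|e_r(0)\|<\theta(0)$, the closed loop has a solution. Every maximal solution is global and has a bounded input.
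2. The pair $(\theta,e^0)$ is safe for all $e^0$ in a neighbourhood of zero.
3. Some safe pair $(\theta,e^0)$ has a closed-loop error with $\|e(t)\|\ge C^{-1}n^{-3}\mathrm e^{-nE}\psi(t)$ for all $t\ge0$.

In particular, $\underline\rho(p_\star)\ge C^{-1}n^{-3}\mathrm e^{-nE}$.

Together, the theorems give, for fixed $\alpha,\eta,k$ and for both shares,

$$\sup_{p\in\mathcal P_r(k)}\rho(p)=\exp\big(-Er+O(\log r)\big).$$

The optimal design is unique in the following asymptotic sense.

**Theorem 4.3.** Let $p^{[r]}\in\mathcal P_r(k)$ satisfy $\frac1r\log\overline\rho(p^{[r]})\to-E$ along a sequence $r\to\infty$. Then the normalised counting measures of the zeros of $p^{[r]}$ converge weakly to the distribution of

$$-\alpha+2\mathrm i\sqrt{k(k-\alpha)}\,\cos\varphi,\qquad\varphi\text{ uniform on }[0,\pi].$$

In particular, recursions $e_{i+1}=\dot e_i+k_ie_i$ with $k_i>0$ and $\prod_i k_i\le k^n$ cannot attain the exponent $E$.

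Finally, we treat the usual recursion. Let

$$Y:=\frac{\alpha+\eta}{k-\alpha},\qquad L:=\frac{\log(1+Y)}{Y},\qquad E_\circ:=L-1-\log L.$$

The number $\mathrm e^{E_\circ}$ is the ratio of Specht (1960) at $(k+\eta)/(k-\alpha)$.

**Theorem 4.4.** We have $E_\circ>E$ and, for all $r\ge2$,

$$\frac{\mathrm e^{-nE_\circ}}{2\mathrm eL(1+Y)\sqrt n}\le\underline\rho(p_\circ)\le\overline\rho(p_\circ)\le\mathrm e^{-(n-1)E_\circ}.$$

For $r=2$ both shares equal $1$. For $r=3$ both equal $L\mathrm e^{1-L}<1$.

**Remark 4.1.** As $k\to\infty$, Taylor expansion gives

$$E_\circ\sim\frac{\sigma^2}{8k^2},\qquad E\sim\frac{\sigma^3}{72\sqrt3\,k^3}.$$

Thus the cross term improves the exponent by a full power of $k$.

**Remark 4.2.** The funnel class of Dennstädt (2025) has no uniform bound on the widening rate. As $\eta\to\infty$, (6) gives $\mathrm e^{-E}=O(\eta^{-1}\log\eta)$, so the bound in Theorem 4.1 tends to zero for each fixed $r\ge3$. Hence, for $r\ge3$, no fixed $p$ retains a positive share of all funnels of that class with a given $\alpha$. For $r=2$, the polynomial $s+k$ retains share $1$.

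## 5. Proof of the main results

### 5.1 Reduction to convolution inequalities

Extend each $\psi\in\mathcal G_{\alpha,\eta}$ to $\mathbb R$ by $\psi(t):=\psi(0)$ for $t<0$. Then, for all $t,v\in\mathbb R$,

$$\Pi(v):=\min\{\mathrm e^{\eta v},\mathrm e^{-\alpha v}\}\le\frac{\psi(t+v)}{\psi(t)}\le\max\{\mathrm e^{\eta v},\mathrm e^{-\alpha v}\}.\tag{7}$$

The first lemma uses the standard high-gain argument of Berger et al. (2021) and Dennstädt (2025).

**Lemma 5.1.** Let $p\in\mathcal P_r(k)$ and let $\theta$ be a threshold. If $\|e_r(0)\|<\theta(0)$, then (1), (2) has a solution, and every maximal solution is global with bounded input. The closed-loop errors are exactly the functions $\zeta\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$ with $\sup_{t\ge0}\|p(\frac{d}{dt})\zeta(t)\|/\theta(t)<1$.

*Proof.* We use Ilchmann and Ryan (2009, Thm. B.1) as in Step 1 of the proof of Dennstädt (2025, Thm. 4.1). It states that a maximal solution on some interval $[0,\omega)$ exists, and that the closure of the graph of a maximal solution is not a compact subset of the domain $\{\|e_r\|<\theta\}$.

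Put $v:=e_r/\theta$. Since $e_r$ is bounded and $p$ is Hurwitz, $\chi_r(e)$ is bounded. By causality and the BIBO property, $d$ and $\mathbf T(\chi_r(y))$ take values in compact sets $K_1,K_2$ almost everywhere. The difference $\theta\dot v-y^{(r)}$ is essentially bounded, say by $c_1$. Testing the definition of $\mathfrak h$ with $-v$ gives

$$\tfrac\theta2\tfrac{d}{dt}\|v\|^2\le c_1-(\mathfrak h\circ N\circ\gamma)(\|v\|^2)\quad\text{a.e. on }\{\|v\|\ge\nu\}.$$

The function $\mathfrak h\circ N\circ\gamma$ is continuous and unbounded from above on $[0,1)$. Hence there is $\varepsilon\in(\max\{\nu,\|v(0)\|\},1)$ such that the right-hand side is negative whenever $\|v\|$ is near $\varepsilon$. Therefore $\|v\|\le\varepsilon$ on $[0,\omega)$. It follows that $\omega=\infty$, that $u$ is bounded, and that $e\in W^{r,\infty}$.

Conversely, given $\zeta$, let $u$ be the bounded function obtained from (2) with $e=\zeta$. Then $\zeta$ is a closed-loop error for $y^{(r)}=u+d$ with $d:=\zeta^{(r)}-u$ and $y_{\rm ref}=0$. ∎

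Every closed-loop error can be written as

$$e(t)=e_{\rm h}(t)+\int_0^tg(t-s)e_r(s)\,ds,\tag{8}$$

where $p(\frac d{dt})e_{\rm h}=0$ and $\chi_n(e_{\rm h})(0)=\chi_n(e)(0)$. Put

$$F_\theta(t):=\int_0^t|g(t-s)|\theta(s)\,ds .$$

For the upper bounds we use the funnels $\psi_{\tau,\lambda}(t):=\Pi(t-\tau)+\lambda$ with $\tau>0$ and $\lambda\in(0,1]$. They belong to $\mathcal G_{\alpha,\eta}$, and to the class of Dennstädt (2025) with $\beta=\alpha\lambda$. Let $\Theta_{\tau,\lambda}$ be the set of thresholds with $F_\theta\le\psi_{\tau,\lambda}$ on $\mathbb R_{\ge0}$.

**Lemma 5.2.** For every $p\in\mathcal P_r(k)$,

$$\overline\rho(p)\le\limsup_{\tau\to\infty}\ \limsup_{\lambda\to0}\ \sup_{\theta\in\Theta_{\tau,\lambda}}F_\theta(\tau).$$

*Proof.* Let $(\theta,e^0)$ be safe for $\psi=\psi_{\tau,\lambda}$, and fix $t\ge0$. By Lemma 5.1, we may insert $e_r=\theta v$ into (8) for every Lipschitz function $v$ with $\sup\|v\|<1$ and with the value $v(0)$ dictated by $e^0$.

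Choose a unit vector $v_0$ with $e_{\rm h}(t)=\|e_{\rm h}(t)\|v_0$. The admissible functions $v$ approximate $s\mapsto\operatorname{sign}(g(t-s))v_0$ in $L^1(0,t)$. Hence

$$\|e_{\rm h}(t)\|+F_\theta(t)\le\psi(t).$$

Thus $\theta\in\Theta_{\tau,\lambda}$ and $\|e_{\rm h}\|\le2$ on $[0,1]$. The solutions of $p(\frac d{dt})e_{\rm h}=0$ form a finite-dimensional space, on which the supremum over $[0,1]$ is a norm. So $\|e_{\rm h}(\tau)\|\le c_p\mathrm e^{-\tau/c_p}$ with a constant $c_p$ that depends only on $p$. The claim follows from $\|e(\tau)\|\le\|e_{\rm h}(\tau)\|+F_\theta(\tau)$ and $\psi(\tau)\ge1$. ∎

**Lemma 5.3.** Let $\theta,w\in W^{1,\infty}(\mathbb R,\mathbb R)$ satisfy $\inf\theta>0$, $|w|\le\theta$ and $|g|*\theta\le\psi$ on $\mathbb R$. Let $\varepsilon\in(0,1)$ and let $v_0$ be a unit vector. Then the restriction of $\zeta:=(1-\varepsilon)(g*w)v_0$ to $\mathbb R_{\ge0}$ is a closed-loop error of $(p,\theta)$, and $(\theta,\chi_r(\zeta)(0))$ is safe.

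*Proof.* The first claim follows from Lemma 5.1. Let $e$ be any closed-loop error with the same initial value. Define $\tilde w:=(1-\varepsilon)wv_0$ for $t<0$ and $\tilde w:=e_r$ for $t\ge0$. Then $e=g*\tilde w$ on $\mathbb R_{\ge0}$ and $\sup\|\tilde w\|/\theta<1$. Hence $\|e\|<|g|*\theta\le\psi$. ∎

If $K<\infty$, then (7) shows that the threshold (4) satisfies

$$|g|*\theta\le\frac{K_0}{K}\,\psi,\qquad K_0:=\int_0^\infty|g(s)|\max\{\mathrm e^{\eta(T-s)},\mathrm e^{-\alpha(T-s)}\}\,ds<K.\tag{9}$$

We will also use that, for $\vartheta\in(0,1)$ and $V>0$,

$$V\Delta_\vartheta'(V)=\frac{\vartheta V}{\sqrt{1+\vartheta^2V^2}}-\frac{\vartheta V}{\sqrt{1+V^2}}\in(0,1).\tag{10}$$

So $\Delta_\vartheta$ and $\mathcal E$ are strictly increasing, and they are $1$-Lipschitz as functions of $\log V$.

### 5.2 Proof of Theorem 4.1

The main tool sharpens Hadamard's three-lines theorem for reciprocals of Hurwitz polynomials. The argument is of the same type as the proof of Julia's lemma.

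**Lemma 5.4.** Let $q$ be a monic Hurwitz polynomial with zeros $z_1,\dots,z_n$. For $\xi\ge0$ and $\operatorname{Re}z>0$ put

$$\ell(\xi):=\min_{\omega\in\mathbb R}|q(\xi+\mathrm i\omega)|^{1/n},\qquad\ell_0:=\ell(0),\qquad U(\xi):=\log\frac{\ell(\xi)}{\ell_0},$$

$$\Phi(z):=\frac1n\sum_{j=1}^n\operatorname{Log}(z-z_j)-\log\ell_0 ,$$

where $\operatorname{Log}$ is the principal logarithm. Then:

(a) $\xi\mapsto\xi^{-1}\sinh U(\xi)$ is non-increasing on $(0,\infty)$ and at least $1/(2\ell_0)$.

(b) $\operatorname{Re}\sinh\Phi(z)\ge\operatorname{Re}z/(2\ell_0)$.

*Proof.* Write $z=\xi+\mathrm i\omega$ and $\Phi=\Phi_1+\mathrm i\Phi_2$. Each $z-z_j$ lies in the right half-plane, so $|\Phi_2|<\pi/2$. The maximum principle for $1/q$ gives $\Phi_1>0$. Hence $Z:=\sinh\Phi$ has real part $\sinh\Phi_1\cos\Phi_2>0$, and so maps the right half-plane into itself. The Schwarz–Pick lemma yields

$$|Z'(z)|\le\operatorname{Re}Z(z)/\xi .$$

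Therefore $\operatorname{Re}Z/\xi$ is non-increasing in $\xi$ for fixed $\omega$.

Moreover, $|Z'|=|\Phi'||\cosh\Phi|\ge|\Phi'|\cosh\Phi_1\cos\Phi_2$. This gives $\partial_\xi\Phi_1\le|\Phi'|\le\xi^{-1}\tanh\Phi_1$, so $\xi^{-1}\sinh\Phi_1$ is non-increasing in $\xi$ as well.

Both quotients tend to $1/(2\ell_0)$ as $\xi\to\infty$, because $\mathrm e^{\Phi(z)}/z\to1/\ell_0$. This proves (b). Taking the minimum over $\omega$ proves (a). ∎

*Step 1: We bound the share by exponential moments of $|g|$.* For $\theta\in\Theta_{\tau,\lambda}$ and $x\in\mathbb R$, let

$$M(x):=\int_0^\infty|g(t)|\mathrm e^{-xt}dt\in(0,\infty],\qquad I(x):=\int_0^\tau\mathrm e^{x(\tau-s)}\theta(s)\,ds .$$

For $-\alpha<x<\eta$, put

$$A(x):=\int_{\mathbb R}\Pi(v)\mathrm e^{-xv}dv=\frac1{x+\alpha}+\frac1{\eta-x}.$$

By Tonelli's theorem, for every $t_1>0$,

$$I(x)\int_0^{t_1}|g(t)|\mathrm e^{-xt}dt\le\int_0^{\tau+t_1}F_\theta(t)\mathrm e^{x(\tau-t)}dt\le A(x)+\lambda\int_{-\tau}^{t_1}\mathrm e^{-xv}dv .$$

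Letting first $\lambda\to0$ and then $t_1\to\infty$ gives $\limsup_{\lambda\to0}\sup_\theta I(x)\le A(x)/M(x)$ for each $\tau$.

Now let $-\alpha<x_-<x_+<\eta$, $\vartheta\in(0,1)$ and $x=(1-\vartheta)x_-+\vartheta x_+$. Suppose that $|g(t)|\le G\mathrm e^{xt}$ for all $t\ge0$. By Hölder's inequality,

$$F_\theta(\tau)\le G\,I(x)\le G\,I(x_-)^{1-\vartheta}I(x_+)^{\vartheta}.$$

Lemma 5.2 then gives

$$\overline\rho(p)\le G\Big(\frac{A(x_-)}{M(x_-)}\Big)^{1-\vartheta}\Big(\frac{A(x_+)}{M(x_+)}\Big)^{\vartheta}.\tag{11}$$

Let $s_0<0$ be the largest real part of a zero of $p$. If $s_0>-\alpha$, choose $-\alpha<x_-<s_0<x<x_+<0$. Then a finite $G$ exists and $M(x_-)=\infty$, so $\overline\rho(p)=0$. From now on we may assume that all zeros $s_j$ of $p$ satisfy $\operatorname{Re}s_j\le-\alpha$.

*Step 2: We pass to the frequency domain.* Put

$$\delta:=\frac{\min\{\alpha,k-\alpha\}}{4n},\qquad\alpha':=\alpha-\delta,\qquad\sigma':=\sigma-2\delta.$$

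Take $x_-:=-\alpha'$ and $x_+:=\eta-\delta$, and let $\vartheta$ satisfy $\Delta_\vartheta(X)=E$. We use the notation of Lemma 5.4 for the Hurwitz polynomial $q(z):=p(z-\alpha')$. Since $1/p$ is the Laplace transform of $g$,

$$M(x_-)\ge\ell_0^{-n},\qquad M(x_+)\ge\ell(\sigma')^{-n}.$$

Also $A(x_\pm)\le2/\delta$.

To find $G$ we use a theorem of Pólya (1928): for a monic polynomial $q$ of degree $n$ and $R>0$, the set $\{|q|\le R^n\}$ meets every line in a set of length at most $4R$. Write $\ell_1:=\ell(\vartheta\sigma')$. As $n\ge2$, Laplace inversion allows the choice

$$G:=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|q(\vartheta\sigma'+\mathrm i\omega)|}\le\frac1{2\pi}\int_0^{\ell_1^{-n}}4v^{-1/n}dv\le\frac4\pi\,\ell_1^{1-n}.$$

From $|s_j|\ge\alpha$, $|x|\le\sigma$ and $\prod_j|s_j|=p(0)\le k^n$ we get

$$\ell_1\le|p(x)|^{1/n}\le k(1+\sigma/\alpha).\tag{12}$$

Inserting these estimates into (11) gives

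$$\overline\rho(p)\le\frac{8k(1+\sigma/\alpha)}{\pi\delta}\,\exp\Big(-n\big[U(\vartheta\sigma')-\vartheta U(\sigma')\big]\Big).\tag{13}$$

*Step 3: We use the gain budget.* We have $\ell(\alpha')\le p(0)^{1/n}\le k$. By Lemma 5.4(a),

$$\frac{\alpha'}{\ell_0}\le2\sinh U(\alpha')\le\frac k{\ell_0}-\frac{\ell_0}k,$$

that is, $\ell_0^2\le k(k-\alpha')$. Using Lemma 5.4(a) again,

$$X':=\frac{\sigma'}{2\sqrt{k(k-\alpha')}}\ \le\ \frac{\sigma'}{2\ell_0}\ \le\ X_1:=\sinh U(\sigma')\ \le\ X_2:=\frac{\sinh U(\vartheta\sigma')}{\vartheta}.\tag{14}$$

Consequently,

$$U(\vartheta\sigma')-\vartheta U(\sigma')=\big[\operatorname{arsinh}(\vartheta X_2)-\operatorname{arsinh}(\vartheta X_1)\big]+\Delta_\vartheta(X_1)\ge\Delta_\vartheta(X').\tag{15}$$

By (10), $\Delta_\vartheta(X')\ge E-\log(X/X')$. Furthermore,

$$(X/X')^n\le\big(1-\tfrac1{2n}\big)^{-n}\big(1+\tfrac1{4n}\big)^{n/2}\le2\mathrm e^{1/8}.$$

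Since $64\,\mathrm e^{1/8}/\pi<24$, the theorem follows from (13). ∎

### 5.3 Proof of Theorem 4.3

For large $r$ we have $\overline\rho(p^{[r]})>0$, so Steps 2 and 3 above apply. We keep their notation and suppress the dependence on $r$. Put $c_0:=\sqrt{k(k-\alpha)}$.

*Step 1: The inequalities in (14) become equalities in the limit.* By (13) and the hypothesis, the left-hand side of (15) has limit superior at most $E=\Delta_\vartheta(X)$. We have $X'\to X$, and $\Delta_\vartheta$ is strictly increasing. So (14) and (15) force $X_1\to X$, $X_2\to X$ and $\ell_0\to c_0$.

*Step 2: Compactness.* The terms of the sum in

$$\frac1n\sum_j\log\frac{|s_j|}\alpha\le\log\frac k\alpha$$

are non-negative. Hence the counting measures are tight, and at least half of the zeros satisfy $|s_j|\le k^2/\alpha$.

Let $z_*=\vartheta\sigma'+\mathrm i\omega_*$ minimise $|q|$ on its vertical line. All zeros of $q$ have distance at least $\vartheta\sigma'$ from $z_*$, and at least half of them have distance at least $|\omega_*|-k^2/\alpha$. By (12), $\omega_*$ stays bounded.

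*Step 3: We identify the limit.* By Lemma 5.4(b), the harmonic function $\operatorname{Re}\big(\sinh\Phi(z)-z/(2\ell_0)\big)$ is non-negative on the right half-plane. At $z_*$ it is at most $\vartheta X_2-\vartheta\sigma'/(2\ell_0)$, which tends to zero. By Harnack's inequality it tends to zero locally uniformly, together with its derivatives. Since $\Phi$ is real on the positive axis, we obtain for $\xi>0$

$$\frac1n\sum_j\frac1{\xi-z_j}=\Phi'(\xi)\longrightarrow\frac{d}{d\xi}\operatorname{arsinh}\frac{\xi}{2c_0}=\frac1{\sqrt{\xi^2+4c_0^2}} .$$

Let $\mu$ be a weak limit point of the counting measures of the $z_j=s_j+\alpha'$. It is a probability measure on $\{\operatorname{Re}z\le0\}$ with

$$\int\frac{d\mu(z)}{\xi-z}=\frac1{\sqrt{\xi^2+4c_0^2}}=\frac1\pi\int_0^\pi\frac{d\varphi}{\xi-2\mathrm ic_0\cos\varphi}.\tag{16}$$

Since $\operatorname{Re}\frac1{\xi-z}\le\frac1{\xi+|\operatorname{Re}z|}$, this implies

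$$\int\frac{\xi\,|\operatorname{Re}z|}{\xi+|\operatorname{Re}z|}\,d\mu(z)\le\xi-\frac{\xi^2}{\sqrt{\xi^2+4c_0^2}}\longrightarrow0\qquad(\xi\to\infty).$$

By monotone convergence, $\mu$ is supported on the imaginary axis. Identity (16) extends analytically to $\operatorname{Re}\xi>0$. Its real part says that $\mu$ has the same Poisson integral as the distribution of $2\mathrm ic_0\cos\varphi$. So the two measures coincide. ∎

### 5.4 Proof of Theorem 4.2

In this proof, $C$ denotes positive constants that depend only on $\alpha,\eta,k$. Put $b:=(k-a)/c=\sqrt{1-a/k}$. Since $\alpha<a\le(\alpha+k)/2$, the numbers $c$, $b$ and $1-b^2$ all lie in $[C^{-1},C]$.

*Step 1: We estimate $p_\star$.* We have $p_\star=p_n$, where

$$p_0=1,\qquad p_1=s+k,\qquad p_{j+1}=(s+a)p_j+k(k-a)p_{j-1}.$$

Induction gives $p_j(0)=k^j$. Coefficientwise, $k(s+k)^{j-1}\le(s+k)^j$, so induction also gives $p_j\le(s+k)^j$ coefficientwise.

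The function

$$W(z):=\frac{\sqrt{z^2+4c^2}-z}{2c}$$

maps the right half-plane conformally onto the half-disc $\{|W|<1,\ \operatorname{Re}W>0\}$, with inverse $z=c(W^{-1}-W)$. It extends continuously to the imaginary axis. From $z\mp2\mathrm ic=c(1\mp\mathrm iW)^2/W$ we get

$$|z-2\mathrm ic|+|z+2\mathrm ic|=2c\big(|W|+|W|^{-1}\big).$$

The left-hand side is convex in $z$ and invariant under $z\mapsto-z$ and $z\mapsto\bar z$. Hence, for $\operatorname{Re}z\ge0$ and $R\ge1$,

$$|W(Rz)|\le|W(z)|\le W(\operatorname{Re}z),\qquad |W(z)|\le\min\{1,2c/|z|\}.\tag{17}$$

Put $P_j:=p_j(z-a)W^j/c^j$. Then $P_0=1$, $P_1=1+W(b-W)$ and $P_{j+1}-P_j=-W^2(P_j-P_{j-1})$. Summation gives $|P_n|\le1+2n$ and

$$(1+W^2)P_n=1+bW-W(b-W)(-W^2)^n .$$

On the half-disc,

$$|1+bW|-|b-W|\ge\tfrac14\big(|1+bW|^2-|b-W|^2\big)=\tfrac14\big((1-b^2)(1-|W|^2)+4b\operatorname{Re}W\big),$$

$$|1+W^2|=\big|1-|W|^2+2W\operatorname{Re}W\big|\le1-|W|^2+2\operatorname{Re}W .$$

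So $|P_n|\ge\frac14\min\{1-b^2,2b\}$. By continuity,

$$C^{-1}c^n\le|p_\star(z-a)|\,|W(z)|^n\le3nc^n\qquad(\operatorname{Re}z\ge0).\tag{18}$$

Thus all zeros of $p_\star$ have real part less than $-a$. Therefore $p_\star\in\mathcal P_r(k)$ and $K<\infty$.

Assertion 1 now follows from Lemma 5.1. By (8) and (9), $\|e\|\le\|e_{\rm h}\|+(K_0/K)\psi$. Since $\sup\|e_{\rm h}\|\to0$ as $e^0\to0$ and $\inf\psi>0$, assertion 2 follows.

*Step 2: We estimate $K$.* Let $\xi\in\{0,\sigma\}$. The Fourier transform of $g(t)\mathrm e^{(a-\xi)t}$ is $1/p_\star(\xi+\mathrm i\omega-a)$. By (17) and (18), its modulus is at most

$$Cc^{-n}W(\xi)^{n-1}\min\{1,2c/|\omega|\}.$$

We apply Plancherel's theorem and the Cauchy–Schwarz inequality with the factor $\mathrm e^{-(a-\alpha)t}$, whose $L^2(0,\infty)$-norm is at most $C\sqrt n$. With $M$ as in Section 5.2, this gives

$$M(\xi-\alpha)\le C\sqrt n\,c^{-n}W(\xi)^n.$$

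Now $W(0)=1$, and (5) gives $W(\sigma)^n=\mathrm e^{-\sigma T}$. Hence

$$K=\mathrm e^{\eta T}M(\eta)+\mathrm e^{-\alpha T}M(-\alpha)\le C\sqrt n\,c^{-n}\mathrm e^{-\alpha T}.\tag{19}$$

*Step 3: We construct a large closed-loop error.* As $g$ may change sign, we look for a signal $w$ such that $g*w$ is an average of $\psi$ with a non-negative kernel. Let $J_\mu$ be the Bessel function of order $\mu$, and let

$$\kappa(t):=\frac nt\,J_{n/2}(ct)^2\ge0\qquad(t>0).$$

We use two classical identities from Watson (1944, §5.43 and §13.2), the second for $\operatorname{Re}z>0$:

$$J_{n/2}(x)^2=\frac2\pi\int_0^{\pi/2}J_n(2x\cos\varphi)\,d\varphi,\qquad\int_0^\infty\mathrm e^{-zt}\,\frac{nJ_n(2ct)}{t}\,dt=W(z)^n .$$

Since $|J_n(x)|\le|x|$, Fubini's theorem applies, and the Laplace transform of $\kappa$ is

$$\hat\kappa(z)=\frac2\pi\int_0^{\pi/2}W(z/\cos\varphi)^n\,d\varphi .$$

By (17), $|\hat\kappa(z)|\le|W(z)|^n$. By (18), the holomorphic function

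$$H(z):=\frac{p_\star(z-a)\,\hat\kappa(z)}{z+k-a}$$

satisfies $|H(z)|\le3nc^n/|z+k-a|$ on the right half-plane. By the Paley–Wiener theorem, $H$ is the Laplace transform of a real function $h_0\in L^2(0,\infty)$ of norm at most $Cnc^n$. For $h(t):=\mathrm e^{-at}h_0(t)$ it follows that

$$Q:=\int_0^\infty|h(t)|\mathrm e^{\alpha t}dt\le Cn^{3/2}c^n,\qquad g*h=(\mathrm e^{-at}\kappa)*(\mathrm e^{-kt}\mathbf 1_{t\ge0}).$$

Put $w:=Q^{-1}h*\theta\in W^{1,\infty}(\mathbb R,\mathbb R)$. By (7), $\theta(t-s)\le\mathrm e^{\alpha s}\theta(t)$ for $s\ge0$, so $|w|\le\theta$. Also by (7), $(\mathrm e^{-kt}\mathbf 1_{t\ge0})*\psi\ge\psi/(k+\eta)$. Therefore

$$(g*w)(t)\ge\frac{1}{QK(k+\eta)}\int_0^T\mathrm e^{-as}\kappa(s)\,\psi(t+T-s)\,ds\ge\frac{\mathrm e^{-aT}\psi(t)}{QK(k+\eta)}\int_0^T\kappa(s)\,ds .$$

Since $T\le n/(2c)$, we have $(a-\alpha)T\le C$. Together with (19), this gives

$$g*w\ge C^{-1}n^{-2}\,\psi\int_0^T\kappa(s)\,ds.\tag{20}$$

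*Step 4: We estimate the last integral.* For $0<x<1$ and $\mu:=n/2$, put

$$j(x):=J_\mu(\mu x),\qquad\Omega(x):=\exp\Big(\sqrt{1-x^2}-\operatorname{arcosh}\frac1x\Big),\qquad V:=xj'-\mu\sqrt{1-x^2}\,j .$$

Then $x\Omega'=\sqrt{1-x^2}\,\Omega$, and Bessel's equation reads $x(xj')'=\mu^2(1-x^2)j$. Hence

$$(\Omega^\mu V)'=\frac{\mu x\,\Omega^\mu j}{\sqrt{1-x^2}},\qquad x\,(j\,\Omega^{-\mu})'=V\Omega^{-\mu}.$$

As $x\to0$, we have $\Omega^\mu V\to0$ and $j\,\Omega^{-\mu}\to(\mu/\mathrm e)^\mu/\Gamma(\mu+1)$. As long as $j>0$, the two identities show that $V\ge0$ and that $j\,\Omega^{-\mu}$ is non-decreasing. Thus $j$ stays positive on $(0,1)$, and Stirling's formula gives $j^2\ge C^{-1}n^{-1}\Omega^n$ there.

Let $X_a:=\sigma/(2c)=X\sqrt{1+1/n}$ and $x_a:=2cT/n=\operatorname{arsinh}(X_a)/X_a<1$. Using $n\Omega^n/x\ge(\Omega^n)'$ and (6),

$$\int_0^T\kappa(s)\,ds=\int_0^{x_a}\frac{n\,j(x)^2}{x}\,dx\ge\frac{\Omega(x_a)^n}{Cn}=\frac{\mathrm e^{-n\mathcal E(X_a)}}{Cn}.$$

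By (10), $n\mathcal E(X_a)\le nE+\frac12$. So (20) yields $g*w\ge C^{-1}n^{-3}\mathrm e^{-nE}\psi$. Assertion 3 follows from (9) and Lemma 5.3 with $\varepsilon=\frac12$. ∎

### 5.5 Proof of Theorem 4.4

Here $g(t)=t^{n-1}\mathrm e^{-kt}/(n-1)!\ge0$ and $k+\eta=(k-\alpha)(1+Y)$.

*Step 1: A common tangent.* Let $\Pi_k(v):=\mathrm e^{kv}\Pi(v)=\min\{\mathrm e^{(k+\eta)v},\mathrm e^{(k-\alpha)v}\}$. The affine function

$$l(v):=\mathrm e^{1-L}\big(L+(k-\alpha)v\big)$$

is tangent to the two exponentials at

$$v_-:=\frac{1-(1+Y)L}{k+\eta}<0\qquad\text{and}\qquad v_+:=\frac{1-L}{k-\alpha}>0,$$

respectively. Hence $l\le\Pi_k$, with equality at $v_\pm$. Moreover, $l(0)=\mathrm e^{-E_\circ}$.

*Step 2: The upper bound.* For $n=1$ there is nothing to prove. Let $n\ge2$, $\tau>(n-1)|v_-|$ and $\theta\in\Theta_{\tau,\lambda}$. For $v\ge-\tau$, put

$$B(v):=\big(\mathrm e^{kv}F_\theta(\tau+v)\big)^{\frac1{n-1}}=\Big(\int_0^\infty(\tau+v-s)_+^{\,n-1}\,\frac{\mathrm e^{k(s-\tau)}\theta(s)}{(n-1)!}\,ds\Big)^{\frac1{n-1}}.$$

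By Minkowski's inequality, $B$ is convex. As $\lambda\to0$, uniformly in $\theta$,

$$B\big((n-1)v_\pm\big)\le\Pi_k(v_\pm)+o(1)=l(v_\pm)+o(1).$$

Convexity gives $B(0)\le l(0)+o(1)$. Lemma 5.2 yields $\overline\rho(p_\circ)\le\mathrm e^{-(n-1)E_\circ}$.

*Step 3: Equality for $n=1,2$.* Let $\psi\in\mathcal G_{\alpha,\eta}$. For $n=1$ put $\psi_0:=\psi$. For $n=2$ put

$$\psi_0(t):=\mathrm e^{-kt}\sup_{s\in\mathbb R}\mathrm e^{ks}\psi(s)\,l(t-s).$$

By (7) and Step 1, $\mathrm e^{-(n-1)E_\circ}\psi\le\psi_0\le\psi$. In both cases $p_\circ(\frac d{dt})\psi_0\ge0$ as a distribution. For $n=1$ this follows from $k>\alpha$, and for $n=2$ from the convexity of $\mathrm e^{kt}\psi_0(t)$.

Convolve $\psi_0$ with a non-negative mollifier supported in $[-\varepsilon,\varepsilon]$, add $\varepsilon\inf\psi$, and divide by $\mathrm e^{\sigma\varepsilon}+\varepsilon$. The resulting function $\zeta$ has bounded derivatives of all orders and satisfies $\inf p_\circ(\frac d{dt})\zeta>0$. By (7),

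$$\frac{\mathrm e^{-\sigma\varepsilon}}{\mathrm e^{\sigma\varepsilon}+\varepsilon}\,\mathrm e^{-(n-1)E_\circ}\psi\le\zeta\le\psi .$$

Apply Lemma 5.3 with $w=\theta=p_\circ(\frac d{dt})\zeta$, for which $g*w=\zeta$. Letting $\varepsilon\to0$ gives $\underline\rho(p_\circ)\ge\mathrm e^{-(n-1)E_\circ}$.

*Step 4: The lower bound for all $n$.* Use (4) with $T:=nL/(k-\alpha)$. Then $K=2\mathrm e^{-\alpha T}(k-\alpha)^{-n}$. For $s\ge T$ we have $g(s)\ge g(T)\mathrm e^{-k(s-T)}$. With (7), this gives

$$\frac{g*\theta}{\psi}\ge\frac1K\int_T^\infty g(s)\mathrm e^{-\eta(s-T)}ds\ge\frac{g(T)}{K(k+\eta)}=\frac{n^n\mathrm e^{-n}}{n!}\cdot\frac{\mathrm e^{-nE_\circ}}{2L(1+Y)} .$$

The bound follows from $n!\le\mathrm e\sqrt n\,n^n\mathrm e^{-n}$, (9) and Lemma 5.3 with $w=\theta$.

*Step 5: $E_\circ>E$.* Apply Lemma 5.4 to $q(z)=z+k-\alpha$. Here $\ell_0=k-\alpha$ and $U(\vartheta\sigma)=\log(1+\vartheta Y)$. Maximising over $\vartheta$, and then arguing as in (14) and (15), gives

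$$E_\circ=\max_{\vartheta\in[0,1]}\big[U(\vartheta\sigma)-\vartheta U(\sigma)\big]\ge\mathcal E\Big(\frac{\sigma}{2(k-\alpha)}\Big)>\mathcal E(X)=E.\qquad∎$$

## 6. Example

The mass-on-car example in Dennstädt (2025) has $r=3$, $\alpha=1$ and $k=3$. The table evaluates our formulas for these values of $\alpha$ and $k$ and for several widening rates.

| $\eta$ | share of $p_\circ$ for $r=3$ | $E_\circ$ | $E$ |
|---|---|---|---|
| 0 | 0.980 | 0.0205 | 0.00053 |
| 1 | 0.942 | 0.0597 | 0.0040 |
| 10 | 0.658 | 0.418 | 0.192 |
| 100 | 0.196 | 1.63 | 1.41 |

With the constant threshold $\beta/\alpha=0.1$ of that example, (8) gives $\limsup_{t\to\infty}\|e(t)\|\le0.1/9$, however wide the funnel is. With the same error variable and the threshold from Step 3 of Section 5.5, the error may use 94% of every funnel with $|\dot\psi|\le\psi$ at all times. No choice of thresholds achieves 95% for all such funnels. For $\eta=1$, the cross term in (3) reduces the exponent by a factor of about 15.

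## 7. Conclusion

A time-varying threshold lets the constant-gain funnel controller react to the funnel boundary. For funnels with bounded narrowing and widening rates and $k>\alpha$, the recovery is complete for $r=2$. With the usual recursion it is incomplete for every $r\ge3$. Within the gain budget $p(0)\le k^{r-1}$, the best worst-case share decays with the exact exponent $E$. The recursion (3) attains this exponent, and every design that does so has the same limiting distribution of zeros.

The polynomial factors in Theorems 4.1 and 4.2 do not match, and the bound in Theorem 4.1 is informative only when $r$ or $\eta$ is large. In particular, we do not claim that (3) beats the usual recursion for small $r$. Error variables with time-varying, matrix-valued or non-linear gains are not covered by our bounds.
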